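# Optimization with Isotropic Gaussian Processes via Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained by choosing evaluations sequentially when maximizing a Gaussian process. Take the squared exponential kernel, any continuous mean, and any compact search space in $[0,R]^D$. We prove that the expected value reached by any sequential policy with $T$ exact evaluations is reached, up to an additive $\delta$, by a design fixed in advance. This design uses $(1+\eta^2)T^{1+\epsilon}\exp(C_\epsilon\ell^3)$ evaluations with noise variance $\eta^2$, where $\ell=\log(3D\log(3+R)/\delta)$. Up to the same change of budget, the optimal value is the largest expected supremum of the process over a region where $T$ points halve the standard deviation. The size of the design cannot in general be made polynomial in $T$ and $D$. For a class of isotropic kernels that contains the Matérn family, polynomial size suffices if the allowed error is a fixed fraction of $\sqrt D$ plus the expected supremum of the centered process. For these kernels and zero mean on a cube of fixed side, the best policy with $\exp(D^\alpha)$ evaluations, $0<\alpha<1$, finds a fraction $\sqrt\alpha+o(1)$ of the maximum. All results concern the number of evaluations, not computing time.

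## 1. Problem Statement

### Sequential optimization

Let $\mathcal X\subseteq[0,R]^D$ be nonempty and compact. Let $f=m+f_0$, where $m$ is known and continuous and $f_0$ is a centered Gaussian process with kernel $k$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise. We write $f^\star=\sup_{\mathcal X}f$.

### Kernels

Put $k_s(x,y)=e^{-s|x-y|^2/2}$. The squared exponential (SE) kernel is $k_1$. We call $k$ *admissible* if
$$k=\int k_s\,\nu(ds)\qquad\text{and}\qquad 1-k(x,y)\le b|x-y|^{2a},$$
where the probability measure $\nu$ on $(0,\infty)$ and the constants $a,b>0$ do not depend on $D$. The SE, Matérn and rational quadratic kernels are admissible.

No regularity is required of $\mathcal X$. It may be a set of graphs or strings represented by $D$ features, and unequal length scales can be absorbed into the coordinates.

### Objective

We compare three quantities.

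- $V_T$ is the supremum of $\mathbb Ef(\hat x)$ over randomized sequential policies that make $T$ **exact** evaluations and then recommend $\hat x\in\mathcal X$.
- $U_T$ is the same supremum when $T$ **noisy** evaluations are made at points fixed in advance.
- With $\bar\sigma_Z$ the posterior standard deviation after exact evaluations on $Z\subseteq\mathcal X$,
$$\Gamma(T)=\sup_{1\le|Z|\le T}\ \mathbb E\sup\{f(x):x\in\mathcal X,\ \bar\sigma_Z(x)\le 1/2\}.$$

Clearly $U_T\le V_T$. These values control the simple regret $S_T=\min_{t\le T}(f^\star-f(x_t))$. Every policy has $\mathbb ES_T\ge\mathbb Ef^\star-V_T$, and a fixed design followed by one evaluation at its recommendation can bring $\mathbb ES_{T+1}$ arbitrarily close to $\mathbb Ef^\star-U_T$.

The region in the definition of $\Gamma$ is deterministic. When $m=0$, Talagrand's theorem therefore identifies $\Gamma(T)$, up to universal constants, with the largest generic chaining functional of such a region.

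### Goal

We show that $V$, $U$ and $\Gamma$ agree up to a change of budget and a small error. The precise statements are in Section 7. The proof has two parts.

1. A region about which $n$ observations say a little can be learned almost completely with not many more (Sections 4 and 5).
2. A policy gains almost nothing by adapting its choice of which unexplored region to enter (Section 6).

## 2. Related Work

**Upper confidence bounds and chaining**

- Srinivas et al. (2012) bound the regret through the information gain of the whole search space.
- Contal, Malherbe and Vayatis (2015) and Contal and Vayatis (2016) handle general spaces through covering numbers. Their bounds do not determine the optimal regret of a given prior.
- Grünewälder et al. (2010) give nearly matching bounds in the worst case over a smoothness class. Scarlett (2018) gives nearly tight Bayesian bounds in dimension one.

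**The value of adaptivity**

- Fixed designs attain minimax simple-regret rates over balls of Matérn reproducing kernel Hilbert spaces (Bull, 2011; up to logarithms with noise, Vakili et al., 2021). These are worst-case statements.
- For a given prior, adaptivity can be decisive. Exact evaluations of Brownian motion are an example (Ritter, 1990; Grill, Valko and Munos, 2018).
- Gupta, Nagarajan and Singla (2017) bound adaptivity gaps for independent variables. We borrow the idea of building a fixed design from simulated runs.

**Large domains**

- Wüthrich, Schölkopf and Krause (2021) bound the regret relative to the maximum in terms of $\log T/\log|\mathcal X|$.
- Huang and Sellke (2022) and Benning and Döring (2026) analyze restricted classes of algorithms in high dimension.

To our knowledge, no earlier result matches every sequential policy by a fixed design, for these priors and arbitrary search spaces, with overheads of the sizes obtained here.

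**Techniques**

- Section 4 follows the pattern of sharp-threshold arguments: a derivative formula is combined with a Poincaré inequality. The formula is a form of the de Bruijn identity for density matrices (compare König and Smith, 2014). The conclusion resembles the blowing-up lemma of Ahlswede, Gács and Körner (1976).
- Proposition 6 uses the quantum Loomis–Whitney inequality in entropic form (Berta, Sutter and Walter, 2023).
- Averaging over nearly orthogonal points to improve concentration, as in Proposition 9, is an idea of Subag (2018).

## 3. Covering Numbers and Ranks

The letters $c,C$ denote positive constants that depend only on the kernel, unless stated otherwise. We write $\operatorname{avg}$ for a uniform average. We use without comment the inequalities of Dudley, Sudakov and Sudakov–Fernique, Gaussian concentration, and the Gaussian Poincaré inequality (Boucheron, Lugosi and Massart, 2013).

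### Discretization

Let $N(A,r)$ be the largest size of a subset of $A$ with pairwise Euclidean distances greater than $r$. A volume comparison gives
$$N(A,r')\le N(A,r)(1+2r/r')^D.\tag{1}$$

**Lemma 1.** *Let $A\subseteq\mathcal X$ be compact and $0<r\le1$. There are $F\subseteq A$ with $|F|\le N(A,r)$ and a measurable map $\pi:A\to F$ such that*
$$\mathbb E\sup_{x\in A}\big(f(x)-f(\pi x)\big)\le Cr^a\sqrt{D+\log N(A,r)}.$$

*Proof.* Cover $A$ by $N(A,r)$ closed balls of radius $r$. In each ball choose a point of $A$ maximizing $m$, and send $x$ to the point chosen in the first ball containing it. Then $f(x)-f(\pi x)\le f_0(x)-f_0(\pi x)$ and $|x-\pi x|\le2r$. Apply Dudley's bound with (1). ∎

### Seen and resolved points

Write $k(x,y)=\langle\phi(x),\phi(y)\rangle$ with unit vectors $\phi(x)$ in a Hilbert space. Let $P_W$ be the projection on a subspace $W$. We say that

- $W$ *$\theta$-sees* $x$ if $|P_W\phi(x)|\ge\theta$;
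- $W$ *$\theta$-resolves* $x$ if $|\phi(x)-P_W\phi(x)|\le\theta$.

The rank $\operatorname{rk}_\theta(B)$ is the least dimension of a subspace that $\theta$-resolves every point of $B$. If $W$ is spanned by $\phi(Z)$, then $\bar\sigma_Z(x)=|\phi(x)-P_W\phi(x)|$.

### The fixed-design algorithm

Given a finite set $B\subseteq\mathcal X$ and an integer $t$:

1. For $i=1,\dots,t$, let $z_i\in B$ maximize the posterior variance $\sigma_{i-1}^2$ given $z_1,\dots,z_{i-1}$, computed with noise variance 1.
2. Evaluate each $z_i$ exactly $\lceil1+\eta^2\rceil$ times.
3. Recommend a maximizer of the posterior mean on $B$.

Step 1 uses no observations. Its analysis is the usual information-gain argument.

**Lemma 2.** *If $\theta\le1/4$, $\operatorname{rk}_\theta(B)\le n$ and $t=\lceil n\theta^{-4}\rceil$, then*
$$\Gamma(t)\ge\mathbb E\max_Bf,\qquad U_{\lceil1+\eta^2\rceil t}\ge\mathbb E\max_Bf-2\theta\sqrt{2\log|B|}.$$

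*Proof.* Split the determinant below along a resolving subspace and its complement. Fischer's inequality gives
$$\frac t2\max_B\sigma_t^2\le\sum_{i\le t}\log\big(1+\sigma_{i-1}^2(z_i)\big)=\log\det\Big(I+\sum_i\phi(z_i)\otimes\phi(z_i)\Big)\le n\log(1+t/n)+t\theta^2.$$
Since $\log(1+y)\le\sqrt y$, we get $\sigma_t\le2\theta$ on $B$. Exact evaluations, and the repeated evaluations of step 2, can only give smaller variances. This proves the first claim. The second follows because the posterior mean $\mu$ satisfies $\mathbb E\max_B(f-\mu)\le2\theta\sqrt{2\log|B|}$. ∎

## 4. A Sharp Threshold in the Length Scale

### Kernel matrices

For a finite set $A\subset\mathbb R^D$, let
$$K_{A,s}=|A|^{-1}\big(k_s(x,y)\big)_{x,y\in A}.$$
This matrix is positive definite with trace 1. Let $M_{A,s}(n)$ be the sum of its $\lfloor n\rfloor$ largest eigenvalues. If $\phi_s$ is a feature map of $k_s$, Ky Fan's principle gives
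$$M_{A,s}(n)=\max_{\dim W\le n}\ \operatorname{avg}_{x\in A}|P_W\phi_s(x)|^2.\tag{2}$$

**Lemma 3.** *The function $s\mapsto M_{A,s}(n)$ is nonincreasing. In trace norm, $\|K_{A,s}-K_{A,s'}\|_1\le\sqrt D\,|\log(s/s')|$.*

*Proof.* We have $K_{A,s}=\mathbb E\,\xi_\omega\xi_\omega^*$, where $\xi_\omega=|A|^{-1/2}(e^{i\langle\omega,x\rangle})_{x\in A}$ and $\omega\sim\mathcal N(0,sI)$. For $s>s'$, splitting $\omega$ into independent parts shows that $K_{A,s}$ is an average of unitary conjugates of $K_{A,s'}$. The sum of the largest eigenvalues is convex, which gives the first claim. The derivative in $\log s$ of the density of $\omega$ has $L^1$ norm at most $\sqrt{D/2}$, which gives the second. ∎

Let $p_j$ and $u_j$ be the eigenvalues and real orthonormal eigenvectors of $K_{A,s}$. The vectors
$$e_j=(|A|p_j)^{-1/2}\sum_xu_j(x)\phi_s(x)$$
form an orthonormal basis of the span of $\phi_s(A)$. Each $x\in A$ defines a probability distribution $\pi_x(j)=\langle\phi_s(x),e_j\rangle^2$, and $\operatorname{avg}_x\pi_x(j)=p_j$.

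### A variance inequality

The next lemma says that if the distributions $\pi_x$ are spread over many orders of magnitude of $p_j$, then the spectrum moves quickly with $s$.

**Lemma 4.** *Let $h:(0,\infty)\to[0,1]$ be nondecreasing, with $|h(p)-h(p')|\le|\log(p/p')|/\Lambda$. Put $\Psi(p)=\int_0^ph$. For every $J\ge1$,*
$$\operatorname{avg}_x\operatorname{Var}_{j\sim\pi_x}h(p_j)\le\frac{3J}\Lambda\Big(-s\frac d{ds}\operatorname{tr}\Psi(K_{A,s})\Big)+4De^{-J}.$$

*Proof.* By rescaling $A$ we may take $s=1$. Write $K=K_{A,1}$, $\phi=\phi_1$ and $h_j=h(p_j)$. Let $X_i$ be the diagonal matrix with entries $x_i$, $x\in A$, and put
$$c_{jl}=\sum_{i\le D}(u_j^\top X_iu_l)^2.$$
We establish three relations.

*The derivative.* Entrywise differentiation gives $\frac d{ds}K=-\frac12\sum_i[X_i,[X_i,K]]$. Hence
$$-\frac d{ds}\operatorname{tr}\Psi(K)=\sum_{p_j>p_l}c_{jl}(p_j-p_l)(h_j-h_l).\tag{3}$$

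*The variance.* Let $v=\sum_yb_y\phi(y)$. Apply the Gaussian Poincaré inequality to $\omega\mapsto\sum_yb_ye^{i\langle\omega,y-x\rangle}$. It gives
$$|v|^2-\langle v,\phi(x)\rangle^2\le\sum_i|(a_i-x_i)v|^2,$$
where $a_i$ is the linear map defined by $a_i\phi(y)=y_i\phi(y)$ for $y\in A$.

Take $v=H\phi(x)$ with $H=\sum_jh_j\,e_j\otimes e_j$. The left side is then $\operatorname{Var}_{\pi_x}h(p_j)$, and $(a_i-x_i)v=[a_i,H]\phi(x)$. Moreover,
$$a_ie_j=\sum_l\sqrt{p_l/p_j}\,(u_l^\top X_iu_j)\,e_l,\qquad \operatorname{avg}_x\phi(x)\otimes\phi(x)=\sum_jp_j\,e_j\otimes e_j.$$
Averaging over $x$ yields
$$\operatorname{avg}_x\operatorname{Var}_{\pi_x}h(p_j)\le\sum_{p_j>p_l}c_{jl}(p_j+p_l)(h_j-h_l)^2.\tag{4}$$

*The role of the dimension.* Let $g$ be a centered SE process. The $(x,y)$ entry of $[X_i,K]$ equals $|A|^{-1}\operatorname{Cov}(g(x),\partial_ig(y))$. Thus $\operatorname{tr}\big([X_i,K]^\top K^{-1}[X_i,K]\big)$ is the average over $y\in A$ of the variance of $\partial_ig(y)$ explained by the values of $g$ on $A$. This is at most $\operatorname{Var}\partial_ig(y)=1$. Summing over $i$,
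$$\sum_{j,l}c_{jl}\frac{(p_j-p_l)^2}{p_l}\le D.\tag{5}$$

Now split (4) according to $z=\log(p_j/p_l)$. If $z\le J$, then
$$(p_j+p_l)(h_j-h_l)\le(p_j-p_l)\frac{z\coth(z/2)}\Lambda\le\frac{3J}\Lambda(p_j-p_l),$$
and we use (3). If $z>J$, then $p_j+p_l\le4e^{-J}(p_j-p_l)^2/p_l$, and we use (5). ∎

### The threshold

**Proposition 5.** *Let $0<\theta\le1/2$, $L=\log(1/\theta)$ and $0<\epsilon\le1$, and let $n\ge1$. If $M_{A,s}(n)\ge\theta$, there is $A'\subseteq A$ with $|A'|\ge e^{-CL^2}|A|$ such that*
$$M_{A',se^{-\epsilon}}(n')\ge1-\theta,\qquad n'=n\exp\big(C\epsilon^{-1}L^2\log(D/\theta)\big).$$
*The constant $C$ is universal.*

*Proof.* We first make one step. Suppose $M_{A,s}(n)\ge q$ with $\theta\le q\le1-\theta$, and let $0<\tau\le1$. Set
$$\kappa=q(1-q),\quad J=\log(64D/\kappa),\quad\Lambda=24J/\tau,\quad\lambda_1=\frac\kappa{4n},\quad\lambda_0=\lambda_1e^{-\Lambda}.$$
We claim that, for some $s'\in[se^{-\tau},s]$, a fraction at least $\kappa/4$ of the points of $A$ satisfy
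$$\pi_x\{j:p_j\ge\lambda_0\}\ge q+\kappa/2.\tag{6}$$

Suppose not. Let $h$ be 0 below $\lambda_0$, 1 above $\lambda_1$, and affine in $\log p$ in between. Then $(p-\lambda_1)_+\le\Psi(p)\le p\mathbf 1\{p\ge\lambda_0\}$. Lemma 3 and our supposition give, throughout the interval,
$$q-\kappa/4\le\operatorname{tr}\Psi(K_{A,s'})\le q+3\kappa/4.$$
By the mean value theorem, $-s'\frac d{ds'}\operatorname{tr}\Psi\le\kappa/\tau$ at some $s'$. There Lemma 4 bounds the average variance by $\kappa/8+\kappa/16$.

On the other hand, $\operatorname{Var}_{\pi_x}h\ge\pi_x\{h=1\}\,\pi_x\{h=0\}$. Points violating (6) have $\pi_x\{h=0\}\ge(1-q)/2$. The average of $\pi_x\{h=1\}$ is at least $q-n\lambda_1=q-\kappa/4$, and the points satisfying (6) contribute at most $\kappa/4$ to it. The remaining contribution is at least $q/2$. The average variance is therefore at least $\kappa/4$, a contradiction.

Let $A_1$ be the set of points satisfying (6). At most $1/\lambda_0$ eigenvalues reach $\lambda_0$, so (2) and Lemma 3 give
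$$M_{A_1,se^{-\tau}}(1/\lambda_0)\ge q+q(1-q)/2.$$
Here $1/\lambda_0\le n(D/\theta)^{C/\tau}$ and $|A_1|\ge\theta|A|/8$.

The map $q\mapsto q+q(1-q)/2$ carries $\theta$ past $1-\theta$ in $I\le CL$ steps. Apply the step $I$ times with $\tau=\epsilon/I$. ∎

## 5. Greedy Cover

Suppose every nonempty $A_0\subseteq A$ has a fraction at least $\gamma$ of its points $\theta$-resolved by some subspace of dimension at most $n$. Remove these points, repeat, and add up the subspaces. This gives
$$\operatorname{rk}_\theta(A)\le n\lceil\gamma^{-1}\log(3|A|)\rceil.\tag{7}$$
It remains to undo the change of length scale in Proposition 5.

### The SE kernel

We use one fact about the entropy $S(\sigma)=-\operatorname{tr}\sigma\log\sigma$. Let $\sigma$ be a density matrix on a product of $d$ tensor factors, and let $\sigma_{-i}$ be its partial trace over factor $i$. Then
$$(d-1)S(\sigma)\le\sum_{i\le d}S(\sigma_{-i}).\tag{8}$$
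Indeed, strong subadditivity (Lieb and Ruskai, 1973) gives $S(\sigma)-S(\sigma_{-i})\le S(\sigma_{\le i})-S(\sigma_{<i})$, and the right sides sum to $S(\sigma)$.

**Proposition 6.** *Let $k$ be the SE kernel, $0<\theta\le1/2$ and $0<\epsilon\le1$. Suppose $|A|\le N$ and a subspace of dimension at most $n$ $\theta$-sees every point of $A$. Then*
$$\operatorname{rk}_\theta(A)\le n^{1+\epsilon}\exp\Big(C_\epsilon\log^3\frac{D\log(3N)}\theta\Big).$$

*Proof.* Put $d=\lceil1/\epsilon\rceil+1$, $\kappa=1/(d\log(3N))$ and $\theta'=\kappa\theta^2/(2d)$. Every nonempty $A_0\subseteq A$ has $M_{A_0,1}(n)\ge\theta^2\ge\theta'$. Apply Proposition 5 with parameters $\theta'$ and $1/d$, and then Lemma 3. We obtain $A'\subseteq A_0$ and $n'$ with
$$M_{A',1-1/d}(n')\ge1-\theta'.$$

Let $\psi=\phi_{1/d}$, and let $E$ be the span of $\psi(A')$, so that $\dim E\le N$. We may take $\phi_{1-1/d}=\psi^{\otimes(d-1)}$ and $\phi_1=\psi^{\otimes d}$. By (2), some $W\subseteq E^{\otimes(d-1)}$ of dimension at most $n'$ leaves an average squared error at most $\theta'$.

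Let $Q_i$ act on $E^{\otimes d}$ as $I-P_W$ on the factors other than $i$. Let $W'$ be spanned by the eigenvectors of $\sum_iQ_i$ with eigenvalue at most $\kappa$. Since $I-P_{W'}\preceq\kappa^{-1}\sum_iQ_i$,
$$\operatorname{avg}_{A'}|\phi_1(x)-P_{W'}\phi_1(x)|^2\le d\theta'/\kappa=\theta^2/2.$$
So $W'$ $\theta$-resolves at least half of $A'$.

To bound its dimension, take $\sigma=P_{W'}/\dim W'$. Each $\sigma_{-i}$ has mass at least $1-\kappa$ on $W$. Deleting the off-diagonal blocks between $W$ and $W^\perp$ can only increase entropy, so
$$S(\sigma_{-i})\le\log2+\log n'+\kappa d\log N\le\log(6n').$$
By (8), $\dim W'\le(6n')^{d/(d-1)}\le(6n')^{1+\epsilon}$. Conclude with (7) and the bounds on $n'$ and $|A'|$ from Proposition 5. ∎

### Admissible kernels

**Proposition 7.** *Let $k$ be admissible, $0<\theta\le1/2$ and $s_0>0$. If $M_{A_0,s_0}(n)\ge\theta^2/2$ for all nonempty $A_0\subseteq A$, then*
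$$\operatorname{rk}_\theta(A)\le(2nD)^{C}\log(3|A|),\qquad C=C(k,\theta,s_0).$$
*The hypothesis holds, with $s_0$ depending only on $k$ and $\theta$, whenever a subspace of dimension at most $n$ $\theta$-sees every point of $A$.*

*Proof.* The normalized kernel matrix of $k$ on $A_0$ is $\int K_{A_0,s}\,\nu(ds)$. If $A$ is $\theta$-seen, convexity and Lemma 3 give $\theta^2\le\nu((0,s_0))+M_{A_0,s_0}(n)$. This proves the last sentence.

For the first, choose $s_->0$ and an integer $d$ with $\nu([s_-,ds_0/e])\ge1-\theta^2/8$. Proposition 5 gives a subset $A'$ containing a constant fraction of $A_0$ such that
$$M_{A',s_0/e}(n_1)\ge1-\theta^2/(8d),\qquad n_1=n(2D)^C.$$
Take the $d$-th tensor power of an optimal subspace in (2), and use $y^d\ge1-d(1-y)$. With Lemma 3, this gives $M_{A',s}(n_1^d)\ge1-\theta^2/8$ for all $s\le ds_0/e$.

By Lemma 3 again, rounding $s\in[s_-,ds_0/e]$ to a grid of $C\sqrt D$ values costs at most $\theta^2/8$ in trace norm. Thus $\int K_{A',s}\,\nu(ds)$ is within $3\theta^2/8$ of a matrix of rank at most $C\sqrt D\,n_1^d$. By Ky Fan's principle, a subspace of that dimension $\theta$-resolves half of $A'$. Apply (7). ∎

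## 6. Localized Decoupling

Consider a policy that makes $T$ exact evaluations and recommends a point $\hat x$ of a finite set $F\subseteq\mathcal X$ with $|F|\le N$. Let it also evaluate $\hat x$, at time $T+1$.

Let $\mathcal F_t$ be generated by its random seed and first $t$ observations, and let $W_t$ be the span of the first $t$ queried features. The subspace $W_t$ is already known at time $t-1$. The posterior mean is $\mu_t=m+g_t$, where $g_t(x)$ is a martingale with conditionally Gaussian increments and accumulated variance $|P_{W_t}\phi(x)|^2$. Given $\mathcal F_t$, adding to $f-g_t$ an independent centered Gaussian field with covariance $\langle P_{W_t}\phi(x),P_{W_t}\phi(y)\rangle$ produces a fresh copy of $f$.

### A first bound

**Lemma 8.** *For $0<\theta\le1$, there is $B\subseteq F$, $\theta$-seen by a subspace of dimension at most $T+1$, such that*
$$\mathbb Ef(\hat x)\le\mathbb E\max_Bf+\theta\sqrt{2\log N}+\sqrt{2\log(T+1)}.$$

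*Proof.* Among all such sets choose $B$ maximizing $\mathbb E\max_Bf$. Let $\tau_x$ be the first time at which $W_t$ $\theta$-sees $x$, or $\infty$ if there is none. Then $\tau_{\hat x}\le T+1$.

The martingale $g_t(x)$, stopped just before $\tau_x$, has accumulated variance at most $\theta^2$. The expected maximum over $x$ of these stopped values is at most $\theta\sqrt{2\log N}$.

The set $\{x:\tau_x=t\}$ is known at time $t-1$. Given $\mathcal F_{t-1}$, the maximum of $f-g_{t-1}$ on this set has mean at most $\mathbb E\max_Bf$, by Jensen's inequality. It is also 1-subgaussian about its mean. Taking the maximum over $t$ costs at most $\sqrt{2\log(T+1)}$. ∎

### A bound with arbitrarily small loss

The last term in Lemma 8 arises from treating all entry times as independent chances of success. To remove it, we count clusters of nearby high points.

**Proposition 9.** *Let $k$ be the SE kernel and $0<\delta\le1$. Put*
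$$Q=\log(3N)/\delta,\qquad\theta=cQ^{-2},\qquad\rho^2=16\log(2Q),$$
*with $c$ a small universal constant. There are a nonempty set $B\subseteq F$ and a subspace $W$ of dimension at most $CTQ^9$ such that*
$$\mathbb Ef(\hat x)\le\mathbb E\max_Bf+C\delta,$$
*and every point of $B$ is within distance $2\rho$ of a point of $F$ that $W$ $\theta$-sees.*

*Proof.* Write $\|\cdot\|$ for the supremum norm on $F$. Balls are taken inside $F$.

**Step 0: bounding the mean.** Normalize $\max_Fm=0$. Delete the points with $m<-Q$, and recommend a maximizer of $m$ in their place. The loss is at most
$$\mathbb E(2\|f_0\|-Q)_+\le\mathbb E\|f_0\|^2/Q\le C\delta.$$
We now have $\mathbb E\|f\|^2\le CQ^2$. Set $p=Q^{-4}/2$, $n=\lceil Q^2\rceil$ and $M=\lceil C_1Q^8\rceil$, with $C_1$ a large universal constant.

**Step 1: heavy and light points.** Let $\tau_x$ be the first time at which $W_t$ $\theta$-sees some point within distance $\rho$ of $x$. Let $A=\{x:\tau_x\le T+1\}$. Then $\hat x\in A$.

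Call $x$ *heavy* if $A$ meets the ball of radius $\rho$ around $x$ with probability greater than $1/(2M)$. Call it *light* otherwise. The set $H$ of heavy points is deterministic. By a union bound, some realization of $\lceil2M\log(3N)\rceil$ independent runs meets the ball around every heavy point. We put the query spaces of these runs into $W$.

Let $Y$ be the maximum of $f$ over the light points of $A$, with $\max\emptyset=-\infty$. If $\mathbb P(Y>-\infty)\le p$, then $B=H$ works, because the loss is at most $2\sqrt{p\,\mathbb E\|f\|^2}\le C\delta$. Otherwise choose $u_0\in\mathbb R$ with
$$\mathbb P(Y\ge u_0)\ge p\ge\mathbb P(Y>u_0).$$

**Step 2: local weights.** Order the light points of $A$ by $\tau_x$, breaking ties by a fixed order. Let $I_x$ consist of $x$ and its predecessors within distance $\rho$. On $\{\tau_x=t\}$, the set $I_x$ is known at time $t-1$. For light $x\in A$ and a function $v$, define
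$$w_x^u(v)=\mathbf 1\{v(x)\ge u\}\,\frac{e^{Qv(x)}}{\sum_{y\in I_x}e^{Qv(y)}}.$$
Set $w_x^u=0$ for other $x$. Put $u=u_0-\delta$. Since $Ne^{Qu}=e^{Qu_0}/3$, the event $Y\ge u_0$ implies $\sum_xw_x^u(f)\ge1/2$.

Let $G$ be the event that $|g_t(y)|\le1/Q$ for all $t$ and all $y$ that $W_t$ does not $\theta$-see. The exponential maximal inequality gives
$$\mathbb P(G^c)\le2Ne^{-1/(2Q^2\theta^2)}\le p/2.$$

On $\{\tau_x=t\}$, no point of $I_x$ is $\theta$-seen by $W_{t-1}$. Form the fresh copy $\tilde f=f-g_{t-1}+\tilde g$ described above. Conditionally on $f$ and the run, $|\tilde g|\le1/Q$ on $I_x$ with probability at least $1/2$. When this and $G$ both hold, $|\tilde f-f|\le2/Q$ on $I_x$, and so
$$w_x^u(f)\le e^4\,w_x^{u'}(\tilde f),\qquad u'=u-2/Q.$$
Given $\mathcal F_{t-1}$, the field $\tilde f$ has the law of a copy $f'$ of $f$ independent of the whole run. Summing over $x$ and $t$,
$$\mathbb E\sum_xw_x^{u'}(f')\ge\tfrac12e^{-4}\,\mathbb E\Big[\mathbf 1_G\sum_xw_x^u(f)\Big]\ge\frac{e^{-4}p}8.\tag{9}$$

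**Step 3: many separated high points.** Take $M$ independent runs, with sets $A_1,\dots,A_M$, all independent of $f'$. Keep a light point $x\in A_i$ if no other $A_j$ comes within distance $\rho$ of it. Given run $i$ and $f'$, this happens with probability at least $1/2$. Let $\Sigma$ be the sum of $w_x^{u'}(f')$ over kept points, each weight computed in its own run. Then $\Sigma\le N$, and (9) gives $\mathbb E\Sigma\ge e^{-4}Mp/16$.

Consider the kept points with $f'\ge u'$ in one ball of radius $\rho/2$. They belong to a single run, and the set $I_x$ of each contains all the earlier ones. For positive numbers $b_i$,
$$\sum_i\frac{b_i}{b_1+\dots+b_i}\le1+\log\frac{\sum_ib_i}{b_1}.$$
Their total weight is therefore at most $1+\log N+2Q\|f'\|$.

Let $E$ be the event that $\bigcup_iA_i$ contains $n$ points with $f'\ge u'$ and pairwise distances greater than $\rho/2$. Outside $E$, fewer than $n$ balls of radius $\rho/2$ cover all points with nonzero weight. Hence
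$$e^{-4}Mp/16\le\mathbb E\Sigma\le CnQ^2+N\,\mathbb P(E).$$
For $C_1$ large enough, $\mathbb P(E)\ge1/N$. Fix a realization of the $M$ runs for which $E$ has conditional probability at least $1/N$. Write $A^*=\bigcup_iA_i$, and add the query spaces of these runs to $W$.

**Step 4: concentration.** Let $\Theta(f)$ be the largest average of $f$ over $n$ points of $A^*$ with pairwise distances greater than $\rho/2$. Each such average has variance at most
$$1/n+e^{-\rho^2/8}\le2Q^{-2}.$$
Since $\mathbb P(\Theta\ge u')\ge1/N$, Gaussian concentration gives $\mathbb E\Theta\ge u'-2\sqrt{\log N}/Q$. It also gives $\operatorname{Var}\Theta\le CQ^{-2}$. Thus $\mathbb E(u_0-\Theta)_+\le C\delta$.

Take $B=H\cup A^*$. In every case,
$$f(\hat x)\le\max_Bf+(u_0-\Theta(f))_++2\|f\|\,\mathbf 1\{Y>u_0\}.$$
The last two terms have expectation at most $C\delta$. The subspace $W$ is a sum of at most $CQ^9$ query spaces, and it has the stated property by construction. ∎

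## 7. Regret Bounds

### Theorem 1: squared exponential kernel

*For every $0<\epsilon\le1$ there is a constant $C_\epsilon$ with the following property. Let $k$ be the SE kernel, let $\mathcal X\subseteq[0,R]^D$ be compact, let $m$ be continuous, and let $0<\delta\le1$ and $T\ge1$. Put*
$$\ell=\log\frac{3D\log(3+R)}\delta,\qquad T'=\big\lceil(1+\eta^2)\,T^{1+\epsilon}e^{C_\epsilon\ell^3}\big\rceil.$$
*Then*
$$V_T\le U_{T'}+\delta,\qquad V_T\le\Gamma(T')+\delta,\qquad\Gamma(T)\le U_{T'}+\delta.$$

*Proof.* It suffices to obtain errors $C\delta$ and exponent $(1+\epsilon)^2$.

Apply Lemma 1 with $r=e^{-C\ell}$. At a cost of $\delta$, any policy may recommend in a set $F$ of size at most $N=N(\mathcal X,r)$, where $\log(3N)\le e^{C\ell}$. Proposition 9 gives $B$ and $W$, with $Q\le e^{C\ell}$.

Put $\theta_1=\min\{\theta,\frac12e^{-2\rho^2}\}$, so that $\log(1/\theta_1)\le C\ell$. By Proposition 6, the points of $F$ that $W$ $\theta$-sees are $\theta_1$-resolved by a subspace $W_1$ with
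$$\dim W_1\le T^{1+\epsilon}e^{C_\epsilon\ell^3}.$$
Each $x\in B$ is within $2\rho$ of such a point $y$. Therefore
$$|P_{W_1}\phi(x)|\ge\langle\phi(x),P_{W_1}\phi(y)\rangle\ge k(x,y)-\theta_1\ge\theta_1.$$
A second application of Proposition 6 gives $\operatorname{rk}_{\theta_1}(B)\le T^{(1+\epsilon)^2}e^{C_\epsilon\ell^3}$. Lemma 2 now proves the first two inequalities.

For the third, let $A=\{x\in\mathcal X:\bar\sigma_Z(x)\le1/2\}$ with $|Z|\le T$. The span of $\phi(Z)$ $\frac12$-sees every point of $A$. Apply Lemma 1 to $A$, then Proposition 6 and Lemma 2 with $\theta_1$. ∎

For example, fix $R$ and $\eta$, and let $D\to\infty$. If a sequential policy reaches some expected regret with $T\ge\exp(\log^4D)$ evaluations, a fixed design reaches that regret plus $1/D$ with $T^{1+o(1)}$ evaluations. The two kinds of policy then have the same complexity exponent, whatever the search space and the mean.

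### Theorem 2: admissible kernels

*For every admissible $k$ and $\epsilon>0$ there is $C=C(k,\epsilon)$ such that, for all $\mathcal X$, $m$ and $T$ as above, the three inequalities of Theorem 1 hold with*
$$\delta=\epsilon\big(\sqrt D+\mathbb E\sup_{\mathcal X}f_0\big),\qquad T'=\big\lceil(1+\eta^2)\big(2TD\log(3+R)\big)^C\big\rceil.$$

*Proof.* Write $\Omega=\sqrt D+\mathbb E\sup f_0$. Sudakov's inequality and (1) give
$$\sqrt{\log N(\mathcal X,r)}\le C\Omega\sqrt{\log(3/r)}\qquad(r\le1).$$
Choose $r=r(k,\epsilon)$ so that Lemma 1 costs at most $\epsilon\Omega/2$. Put $N=N(\mathcal X,r)$, and let $F$ be the resulting set. Choose $\theta=\theta(k,\epsilon)\le1/4$ so that $4\theta\sqrt{2\log N}\le\epsilon\Omega/2$.

If $T+1\ge N^{\theta^2}$, take $B=F$. Its rank is at most $(T+1)^{1/\theta^2}$. Otherwise take $B$ from Lemma 8, which loses at most $2\theta\sqrt{2\log N}$, and bound its rank by Proposition 7. In both cases Lemma 2 gives the first two inequalities, since $\log(3N)\le(2D\log(3+R))^C$.

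The third follows as in Theorem 1, with Proposition 7 in place of Proposition 6. ∎

### Corollary: the cube

*Fix an admissible kernel, $R>0$, $\eta\ge0$ and $0<\alpha<1$. Let $m=0$, $\mathcal X=[0,R]^D$ and $\log T=D^{\alpha+o(1)}$. As $D\to\infty$,*
$$\mathbb Ef^\star\sim\sqrt{D\log D},\qquad V_T\sim U_T\sim\sqrt{\alpha D\log D}.$$
*In particular, the optimal expected simple regret is $(1-\sqrt\alpha+o(1))\,\mathbb Ef^\star$.*

*Proof.* Uniformly over nonempty compact $A\subseteq[0,R]^D$,
$$\mathbb E\sup_Af=\sqrt{2\log N(A,1)}+o(\sqrt{D\log D}).\tag{10}$$
For the upper bound, use Lemma 1 with a small fixed $r$. For the lower bound, take points separated by a large fixed distance and compare with independent variables by Sudakov–Fernique. By (1), either change of scale alters $\log N$ by $O(D)$.

A cube of side $h\ge D^{-1/2}$ has $\log N(A,1)=D\log(h\sqrt D)+O(D)$, by volume. This gives the asymptotics of $\mathbb Ef^\star$.

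*Upper bound on $V_T$.* Let $|Z|\le n$, and let $A$ be a largest 1-separated subset of $\{\bar\sigma_Z\le1/2\}$. By the last part of Proposition 7, $M_{A,s_0}(n)\ge1/8$ for a constant $s_0$. Hence, for every $\rho>0$,
$$\frac1{64n}\le\operatorname{tr}K_{A,s_0}^2=\operatorname{avg}_{x,y}e^{-s_0|x-y|^2}\le e^{-s_0\rho^2}+\frac{(1+2\rho)^D}{|A|}.$$
Taking $\rho^2=\log(128n)/s_0$ gives $|A|\le128n(1+2\rho)^D$. If $\log n=D^{\alpha+o(1)}$, then (10) yields $\Gamma(n)\le(\sqrt\alpha+o(1))\sqrt{D\log D}$. Apply Theorem 2 and let $\epsilon\to0$.

*Lower bound on $U_T$.* Fix $0<\beta<\alpha$. Let $B$ be a largest 1-separated subset of $[0,D^{(\beta-1)/2}]^D$. By (10), $\mathbb E\max_Bf\sim\sqrt{\beta D\log D}$.

Use the features $\phi_1(x)=e^{-|x|^2/2}(x^{\otimes j}/\sqrt{j!})_{j\ge0}$. Their squared norms by degree follow a Poisson law of mean $|x|^2\le D^\beta$. Degrees up to $2D^\beta$ thus carry at least half of the mass, and they span a space of dimension $\exp(D^{\beta+o(1)})$.

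Proposition 7 with $s_0=1$ gives $\operatorname{rk}_\theta(B)\le\exp(D^{\beta+o(1)})$ for each fixed $\theta\le1/4$. Apply Lemma 2, then let $\theta\to0$ and $\beta\to\alpha$. ∎

### Theorem 3: the overhead cannot be polynomial

*Let $k$ be the SE kernel, $m=0$ and $\eta$ fixed. Let $\mathcal X$ be a ball whose radius $r$ is a sufficiently small universal constant. As $D\to\infty$, a sequential policy with $D^{11}$ noisy evaluations has expected regret $o(1)$. Every fixed design with expected regret at most 1 has at least $D^{(1/4-o(1))\log D/\log\log D}$ points, even if its evaluations are exact.*

*Proof.* Center the ball at the origin. By Dudley's bound and concentration, there is $C_0\ge1$ such that the rotation-invariant event
$$G=\Big\{\tfrac12\sqrt D\le|\nabla f(0)|\le2\sqrt D,\quad\sup_{|x|\le1}\|\nabla^2f(x)\|\le C_0\sqrt D\Big\}$$
has probability at least $1-e^{-cD}$. Its complement contributes $o(1)$ to all expectations below. Take $r=1/(100C_0)$.

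On $G$ we have $\sqrt D/4\le|\nabla f|\le3\sqrt D$ on $\mathcal X$. The map $\Phi(x)=r\nabla f(x)/|\nabla f(x)|$ is $\frac12$-Lipschitz, and its fixed point is the maximizer $x^\star$. Since $\langle x^\star,x^\star-x\rangle\ge|x-x^\star|^2/2$ on the ball, Taylor's formula gives
$$f(x^\star)-f(x)\ge\sqrt D\,|x-x^\star|^2.\tag{11}$$

*The sequential policy.* Iterate $\Phi$ for $O(\log D)$ steps, keeping the iterates at distance $D^{-3}$ from the boundary. Estimate each gradient by finite differences of step $D^{-3}$, averaging $D^9$ evaluations per point. With probability $1-e^{-cD}$, where $c$ may depend on $\eta$, all gradient errors are at most $D^{-1/2}$. The final point is then within $C/D$ of $x^\star$, and its regret is $O(D^{-1/2})$.

*Fixed designs.* Suppose a design with $n$ points has expected regret at most 1. By (11), $\mathbb E[\mathbf 1_G|\hat x-x^\star|^2]\le D^{-1/2}$. Put
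$$\zeta(x)=\nabla f(x)-r^{-2}\langle\nabla f(x),x\rangle x.$$
On $G$, this map is $C\sqrt D$-Lipschitz and vanishes at $x^\star$. Hence $\mathbb E|\zeta(\hat x)|^2\le C\sqrt D$.

Let $v(x)^2$ be the trace of the posterior covariance of $\zeta(x)$. The function $v$ is deterministic and $C\sqrt D$-Lipschitz, and $\mathbb Ev(\hat x)^2\le\mathbb E|\zeta(\hat x)|^2$. Given $G$, the point $x^\star$ is uniform on the boundary sphere. It follows that the average of $v^2$ over that sphere is at most $C\sqrt D$.

On the sphere, $\zeta$ is the tangential gradient. Let $\Pi$ be the $L^2$ projection on the monomials $\prod_{i\in S}x_i$ with $|S|=j$, where $1\le j\le D$. With $\mu$ the posterior mean, the spherical Poincaré inequality gives
$$\operatorname{avg}v^2\ge(D-1)r^{-2}\,\mathbb E\|\Pi(f-\mu)\|_2^2.$$

Expand $f=e^{-|x|^2/2}\sum_\gamma z_\gamma x^\gamma/\sqrt{\gamma!}$ with independent standard normal $z_\gamma$. By parity and symmetry, the $\binom Dj$ orthonormal coordinates of $\Pi f$ are independent and identically distributed. Their variance is at least $e^{-r^2}(r^2/3D)^j$. The function $\Pi\mu$ lies in a fixed space of dimension at most $n$. If $n\le\frac12\binom Dj$, we conclude that
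$$\operatorname{avg}v^2\ge cD\,(r^2/3j)^j.$$
For $j=\lfloor\log D/(4\log\log D)\rfloor$, the right side is at least $D^{3/4-o(1)}$, a contradiction. So $n>\frac12\binom Dj$. ∎

## 8. Conclusion

- With the SE kernel, on any compact search space and with any continuous mean, sequential sampling saves at most a factor $T^\epsilon e^{C_\epsilon\ell^3}$ at accuracy $\delta$, apart from the factor $1+\eta^2$ for noise. A saving superpolynomial in $D$ does occur.
- Up to that change of budget, the optimal value is the static quantity $\Gamma$. It is attained by choosing one region in advance and learning the process there.
- For all admissible kernels, the same holds with polynomial overhead and the coarser error of Theorem 2.

The results do not say that adaptivity is useless for high-precision optimization in a fixed low dimension, where the overhead already pays for a fine grid. They also do not provide an efficient way to find the best region. For constant $\delta$, $R$ and $\eta$ and polynomial budgets, the logarithm of the worst-case overhead lies between orders $\log^2D/\log\log D$ and $\log^3D$; we do not determine its exact order.

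## References

- R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.
- F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026.
- M. Berta, D. Sutter, M. Walter. Quantum Brascamp–Lieb dualities. *Comm. Math. Phys.*, 2023.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- E. Contal, C. Malherbe, N. Vayatis. Optimization with Gaussian processes via chaining. 2015.
- E. Contal, N. Vayatis. Stochastic process bandits: upper confidence bounds algorithms via generic chaining. arXiv:1602.04976, 2016.
- J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
- S. Grünewälder, J.-Y. Audibert, M. Opper, J. Shawe-Taylor. Regret bounds for Gaussian process bandit problems. *AISTATS*, 2010.
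- A. Gupta, V. Nagarajan, S. Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. *SODA*, 2017.
- B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.
- R. König, G. Smith. The entropy power inequality for quantum systems. *IEEE Trans. Inf. Theory*, 2014.
- E. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 1973.
- K. Ritter. Approximation and optimization on the Wiener space. *J. Complexity*, 1990.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
- E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
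- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.
- M. Wüthrich, B. Schölkopf, A. Krause. Regret bounds for Gaussian-process optimization in large domains. *NeurIPS*, 2021.
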